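# Eigenvalue Collisions in Multivariate Functional Data and an $n^{1/4}$ Barrier for Functional Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of additive regression on a growing number of multivariate functional principal component scores borrows a condition from the univariate literature: the relative gap after the $k$th eigenvalue is at least of order $1/k$. We ask whether multivariate processes satisfy it. We study a class containing all nondegenerate stationary vector Ornstein–Uhlenbeck processes and mixtures of Matérn processes with a common half-integer smoothness. After a power transformation, the spectrum of a $d$-variate process in this class is asymptotically a union of $d$ arithmetic progressions, however strong the cross-correlation. Apart from an explicit arithmetic exception, the spacing condition fails whenever $d\ge2$. For generic units of measurement, the smallest of the first $s$ relative gaps has order $s^{-2}$. Every additive fit on the estimated scores then has worst-case squared prediction error at least of order $\min(1,s^4/n)$, and such fits can be consistent exactly when $s=o(n^{1/4})$. Letting the response rotate blocks of at most $d$ adjacent scores restores consistency for $s\log s=o(n^{1/2})$.

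**Key Words:** Additive model; Diophantine approximation; Eigenvalue spacing; Functional data; Principal component analysis.

**Short title:** Eigenvalue Collisions in Multivariate Functional Data.

## 1 Introduction

Many studies record several curves for each subject. The usual way to reduce such data is multivariate functional principal component analysis (mFPCA), which diagonalizes the joint covariance operator (Chiou et al., 2014; Happ and Greven, 2018). Wong et al. (2019) used mFPCA scores as predictors in a partially linear functional additive model (PLFAM), extending Müller and Yao (2008) and Zhu et al. (2014), and let the number $s$ of scores grow with the sample size $n$.

A theory of this kind needs control of the eigenvalue gaps. Wong et al. (2019) imposed on the joint eigenvalues the condition of Cai and Hall (2006),
$$\lambda_k\asymp k^{-\alpha},\qquad \lambda_k-\lambda_{k+1}\ge ck^{-\alpha-1},\tag{1}$$
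and obtained a mean squared error of order $k^2/n$ for the $k$th score. The same rate is the benchmark for the $k$th eigenfunction (Wahl, 2022), and the recent minimax theory of Yan and Yao (2026) for univariate curves also assumes (1). Jirak and Wahl (2023) give sharp perturbation bounds for a general spectrum, taking the gaps as given. We know of no work that determines the gaps for multivariate functional data.

The question matters for additive models because a linear function stays linear when two scores are rotated into each other, whereas an additive function does not stay additive. There is also a numerical reason to ask it. In the simulation of Wong et al. (2019), the fifth component has no effect on the response but is selected in about half of the runs.

We show that (1) typically fails once there are two or more curves, find the true order of the gaps, and derive the consequences for PLFAM. The main step is an expansion of the joint eigenvalues with relative error $O(k^{-2})$, under conditions on the covariance kernel alone. It needs no separability, stationarity or Markov structure.

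Several ingredients are classical. Eigenvalue expansions for differential systems go back to Birkhoff and Langer (1923). The closest result for covariance operators is that of Nazarov and Nikitin (2004), for scalar processes whose covariance is a Green function. Small gaps between superposed frequency sequences are familiar in control theory (Dáger and Zuazua, 2006; Ammar Khodja et al., 2014). North et al. (1982) warned that sample components with close eigenvalues mix. Our sampling bounds use the standard two-point rotation argument and the relative perturbation method of Jirak and Wahl (2023).

Section 2 sets out the processes and the model, and Section 3 defines two estimators. Section 4 contains the results, Section 5 returns to the simulation just mentioned, and Section 6 concludes. Proofs are in the supplementary material that follows the references.

## 2 Model and Assumptions

### 2.1 Multivariate functional principal components

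Let $X=(X_1,\dots,X_d)^\top$ be a zero-mean process in $\mathbb X=L^2([0,1],\mathbb R^d)$. We call the $X_j$ its channels. We write $\mathcal C$ both for the kernel $\mathcal C(t,t')=\mathbb E\{X(t)X(t')^\top\}$ and for its integral operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\psi_k$. Define
$$g_k=\log(\lambda_k/\lambda_{k+1}),\qquad G_s=\min_{k\le s}g_k .$$
Given the first part of (1), the second part says that $\inf_k kg_k>0$.

**Assumption 1.** *For some integer $r\ge1$, the kernel has $2r-2$ continuous derivatives on $[0,1]^2$ and is infinitely differentiable on each of the closed triangles $\{t'\le t\}$ and $\{t'\ge t\}$. For every $t$, the matrix*
$$A(t)=\partial_1^{r-1}\partial_2^{r}\mathcal C(t,t-)-\partial_1^{r-1}\partial_2^{r}\mathcal C(t,t+)$$
*is positive definite.*

**Assumption 2.** *The reproducing kernel Hilbert space (RKHS) of $\mathcal C$ is the Sobolev space $H^r([0,1],\mathbb R^d)$, with an equivalent norm.*

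**Assumption 3.** *The number of distinct eigenvalues of $A(t)$ does not depend on $t$.*

Assumption 1 is a matrix condition of the type introduced by Sacks and Ylvisaker (1966). The matrix $A(t)$ is symmetric, being the limit of $h^{-1}\mathrm{cov}\{X^{(r-1)}(t+h)-X^{(r-1)}(t)\}$ as $h\downarrow0$. Assumption 2 holds for a stationary process whose spectral density lies between positive multiples of $(1+\omega^2)^{-r}I$. Assumption 3 is automatic if $X$ is stationary, if $d=1$, or if $d=2$ and $A_{12}$ never vanishes.

All three assumptions hold with $r=1$ for every stationary process $dX=-BX\,dt+\Sigma^{1/2}dW$ with $\Sigma$ positive definite. They hold for every nonsingular linear mixture of independent Matérn processes with smoothness $r-1/2$ and arbitrary ranges. Assumptions 1 and 2 are preserved by dropping channels, multiplying by a smooth invertible matrix function, or adding an independent process with a smooth kernel.

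Let $a_1(t)\ge\dots\ge a_d(t)$ be the eigenvalues of $A(t)$, and put
$$L_j=\int_0^1a_j(t)^{1/(2r)}dt .$$

The joint components depend on the units of the channels. A change of units replaces $\mathcal C$ by $\mathcal C_w=D_w\mathcal CD_w$, where $D_w=\mathrm{diag}(e^{w_1/2},\dots,e^{w_d/2})$. Let $\mathcal W$ be the open set of $w\in\mathbb R^d$ at which $D_wA(t)D_w$ has $d$ distinct eigenvalues for all $t$ and the map $w\mapsto(L_1,\dots,L_d)$ has a nonsingular Jacobian.

### 2.2 Partially linear functional additive model

Let $\eta_k=\lambda_k^{-1/2}\langle X,\psi_k\rangle$ and $\zeta_k=\Phi(\eta_k)$, where $\Phi$ is the standard normal distribution function. Let $Z$ be a bounded covariate of fixed dimension and $u=(1,Z^\top)^\top$. The model is
$$Y=m_0(Z,X)+\varepsilon,\qquad m_0=u^\top\theta_0+\sum_{k=1}^sf_{0k}(\zeta_k),\tag{2}$$
with $\varepsilon\sim N(0,1)$ independent of $(Z,X)$. Each component integrates to zero on $[0,1]$ and has norm given by $\|f\|_{\mathbb F}^2=(\int f')^2+\int(f'')^2$. Let $\mathbb M_s$ be the class of such $m_0$ with $|\theta_0|\le1$ and $\sum_k\|f_{0k}\|_{\mathbb F}\le1$. The latter sum is the COSSO penalty of Lin and Zhang (2006).

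With $\|\cdot\|_2$ the $L^2$ norm for a new draw of $(Z,X)$, the risk of an estimator is
$$\mathcal R(\widehat m)=\sup_{m_0\in\mathbb M_s}\mathbb E\|\widehat m-m_0\|_2^2 .$$
Constants $c,C>0$ may depend on the law of $(Z,X)$, but not on $n$, $s$ or $k$.

## 3 Estimation

### 3.1 Estimation in mFPCA

We have $2n$ independent observations with fully observed curves $x_i$. The first $n$ give $\widehat{\mathcal C}=n^{-1}\sum_{i\le n}x_i\otimes x_i$, with eigenpairs $(\widehat\lambda_k,\widehat\psi_k)$. The estimated scores of a curve $X$ are $\widehat\eta_k=\widehat\lambda_k^{-1/2}\langle X,\widehat\psi_k\rangle$. Let $\bar\eta$ be the vector of the first $s+d$ of them, each truncated to $[-n,n]$.

### 3.2 Estimation of PLFAM with and without rotation

Consider the functions
$$u^\top\theta+\sum_{k=1}^sf_k[\Phi\{(O\bar\eta)_k\}],\qquad|\theta|\le1,\quad\sum_k\|f_k\|_{\mathbb F}\le1.\tag{3}$$
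For the *plug-in* estimator $\widehat m_{\rm plug}$, the matrix $O$ is the identity. For the *rotated* estimator $\widehat m_{\rm rot}$, it ranges over the block diagonal orthogonal matrices with blocks of size at most $d$. This is a restricted form of projection pursuit (Friedman and Stuetzle, 1981); for $d=2$ it adds one angle per block.

In each case we take a smallest $(s/n)^{2/5}$-net of the class in the supremum norm and apply least squares over the net to the last $n$ observations.

## 4 Theoretical Results

### 4.1 Basic results for mFPCA

Let $\nu_1\le\nu_2\le\cdots$ list, with multiplicity, the members of the $d$ progressions
$$\pi\{q-(r+1)/2\}/L_j,\qquad q=1,2,\dots,\quad j=1,\dots,d.$$

**Proposition 1 (Joint spectrum).** *Under Assumptions 1–3,*
$$\lambda_k^{-1/(2r)}=\nu_k+O(1/k).$$
*For the family $\mathcal C_w$, the remainder is uniform on compact subsets of $\mathcal W$.*

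One might hope that cross-correlation would push neighboring eigenvalues apart. Proposition 1 limits any such repulsion to relative size $O(k^{-2})$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) If $d=1$, or if $r$ is even and every $L_i/L_j$ with $i\ne j$ is a ratio of coprime integers of opposite parity, then $\liminf_k kg_k>0$.*

*(b) In every other case $\liminf_k k^2g_k<\infty$, so (1) fails.*

In particular, no nondegenerate stationary Ornstein–Uhlenbeck process with $d\ge2$ satisfies (1), in any units. The next two results show that the exponent 2 is the typical one.

**Proposition 2.** *Under Assumption 1, $\mathcal W$ has full Lebesgue measure if $A(t)$ is constant, or if $d=2$ and $A_{12}$ never vanishes.*

Let $\mathcal W_0$ be the set of $w\in\mathcal W$ at which the eigenvalues of $\mathcal C_w$ are distinct. We write $a\asymp_pb$ if both $a/b$ and $b/a$ are $O_p(1)$.

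**Theorem 2.** *Suppose $d\ge2$ and Assumptions 1 and 2 hold.*

*(a) For almost every $w\in\mathcal W_0$, $G_s=s^{-2+o(1)}$ as $s\to\infty$.*

*(b) If $w$ is drawn from a Lebesgue density concentrated on $\mathcal W_0$, then $G_s\asymp_ps^{-2}$.*

**Remarks:**

1. On $\mathcal W\setminus\mathcal W_0$, $G_s=0$ for large $s$ and the scores are not uniquely defined. This set is null, for example, for a separable kernel whose temporal factor has distinct eigenvalues, since a tie forces some $L_i/L_j$ into a countable set.

2. The lower bound on $G_s$ cannot be read from Proposition 1, whose remainder is as large as the gaps in question. We prove it by showing that two nearly equal eigenvalues separate at a linear rate when a unit is changed.

### 4.2 Asymptotic theory for PLFAM

In this subsection $X$ is Gaussian, Assumptions 1–3 hold, and the $\lambda_k$ are distinct.

**Theorem 3.** *Suppose $Z$ is independent of $X$.*

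*(a) Let $s'\le cn$. Every estimator of the form $\widehat m=u^\top\widehat\theta+\sum_{l\le s'}\widehat F_l(\widehat\eta_l)$, with arbitrary data-dependent square integrable components, satisfies*
$$\mathcal R(\widehat m)\ge c\min\{1,(nG_s^2)^{-1}\}.\tag{4}$$

*(b) Replace the $\widehat\eta_l$ by scores $\langle X,b_l\rangle$, where $b_1,\dots,b_{s'}$ are computed from the $n$ curves by any rule. Suppose that under $\mathcal C$, with probability at least $3/4$, the matrix $(\langle b_l,\mathcal Cb_{l'}\rangle)$ has its eigenvalues in $[1/2,2]$. Then (4) holds under $\mathcal C$ or under a second covariance $\mathcal C'$. This covariance depends only on $(\mathcal C,n,s)$, satisfies Assumptions 1–3, and has the same $A(t)$ and the same eigenvalues as $\mathcal C$.*

**Theorem 4.** *For $2\le s\le n-d$,*
$$\mathcal R(\widehat m_{\rm plug})\le C\Big\{\Big(\frac sn\Big)^{4/5}+\frac{G_s^{-2}+s^2\log^2s}{n}\Big\},\qquad
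\mathcal R(\widehat m_{\rm rot})\le C\Big\{\Big(\frac sn\Big)^{4/5}+\frac{s^2\log^2s}{n}\Big\}.$$

**Corollary 1.** *Let $d\ge2$, draw $w$ as in Theorem 2(b), and compute risks given $w$. Suppose $Z$ is independent of $X$ and $2\le s=o(n)$. Then*
$$\mathcal R(\widehat m_{\rm plug})\to0\ \text{ in probability}\quad\Longleftrightarrow\quad s=o(n^{1/4}).$$
*The condition $s=o(n^{1/4})$ is necessary for every estimator in Theorem 3(a). If $s\ge n^{1/16}$, then $\mathcal R(\widehat m_{\rm plug})\asymp_p\min(1,s^4/n)$. In contrast, $\mathcal R(\widehat m_{\rm rot})\to0$ for every $w\in\mathcal W_0$ whenever $s\log s=o(n^{1/2})$.*

**Remarks:**

1. Bound (4) is an approximation error. No penalty or tuning rule removes it, and neither does fitting more than $s$ scores.

2. In the setting of Corollary 1, the proofs also give
$$\max_{k\le s}\mathbb E\min_\pm\|\Phi(\pm\widehat\eta_k)-\zeta_k\|_2^2\asymp_p\min(1,s^4/n),$$
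in place of the order $s^2/n$ obtained under (1).

3. Under (1) with $\alpha=2$, Wong et al. (2019) obtain the squared rate $s^{12/5}n^{-4/5}$ in an empirical norm, for $s=O(n^{1/6})$. For the processes of Corollary 1, the corresponding prediction rate is out of reach of plug-in fits when $n^{1/8}\ll s\le n^{1/6}$. The rotated estimator improves on that rate without condition (1).

## 5 Numerical Illustration

The simulation design of Wong et al. (2019) has finite rank, so our theorems do not apply to it, but it shows the same mechanism. Its joint eigenvalues are those of ten $2\times2$ covariance matrices, the $q$th having variances $45.25(2q-1)^{-2}$ and $45.25(2q)^{-2}$ and correlation $\varrho$. The larger and smaller roots form two interleaved sequences.

**Table 1:** Leading joint eigenvalues. An asterisk marks a smaller root.

| $\varrho$ | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\lambda_4$ | $\lambda_5$ | $\lambda_6$ | $g_4$ |
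|---|---|---|---|---|---|---|---|
| 0.3 | 46.56 | 10.01* | 5.51 | 2.35* | 2.06 | 1.08 | 0.130 |
| 0.9 | 54.79 | 7.50 | 2.92 | 1.78* | 1.55 | 0.96 | 0.135 |

In both settings the two sequences nearly meet at positions 4 and 5; a single sequence $k^{-2}$ would have $g_4=0.446$. With $n=200$, the first-order standard deviation of the mixing angle is about $(n^{1/2}g_4)^{-1}$, or 30 degrees.

The fourth component is active and the fifth is null. Their Table 2 reports that PLFAM selects the fifth in 47.5–54.5% of runs, against at most 5.5% for each of components six to eight. This is the pattern that such mixing would produce.

## 6 Concluding Remarks

### 6.1 Our contributions

For a broad class of multivariate processes we have determined when the spacing condition holds for large $k$, the generic order of the smallest gap, and the resulting consistency threshold for plug-in additive regression.

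The risk bounds are worst-case over $\mathbb M_s$, and a particular regression function may avoid the colliding components. We have not treated discretely observed curves, channels of unequal smoothness, or Matérn smoothness other than a half-integer. We do not claim that the rotated estimator is minimax optimal or easy to compute.

### 6.2 Joint versus separate components

Wong et al. (2019, Section 7.3) attribute the greater variability of mFPCA to the cross-covariances that must be estimated. Collisions are a further cause, and they change the rate. By Theorem 1(a) and Lemma 4 below, the first $s$ scores of a single channel with distinct eigenvalues have mean squared error $O(s^2\log^2s/n)$. The worst of the first $s$ joint scores of the same data generically has error of order $\min(1,s^4/n)$.

---

# Supplementary Material

Section A proves the results of Section 4.1, and Section B those of Section 4.2. In each, the lemmas are stated first and proved last. Unmarked norms are those of $\mathbb X$ or of operators on it.

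## A Theory for mFPCA

We use one classical fact (Naimark, 1967, §4; Nazarov and Nikitin, 2004, Theorem 7.1). The scalar problem
$$(-1)^ry^{(2r)}=\beta^{2r}y,\qquad y^{(l)}(0)=y^{(l)}(1)=0\quad(r\le l<2r)\tag{S.1}$$
has real eigenfunctions $y_1,y_2,\dots$ forming an orthonormal basis of $L^2[0,1]$, with $0\le\beta_1\le\beta_2\le\cdots$ and $\beta_q=\pi\{q-(r+1)/2\}+O(1/q)$.

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. For $b\in\{0,1\}$ put $F_{lb}(t)=\partial_2^l\mathcal C(t,b)$, computed in the triangle containing the edge $t'=b$. These matrix functions are smooth on $[0,1]$.

**Lemma 1.** *Under Assumptions 1 and 2, every smooth $f:[0,1]\to\mathbb R^d$ can be written as $f=\mathcal Ch+\sum_{l<r}\sum_bF_{lb}\gamma_{lb}$, with $h$ smooth and $\gamma_{lb}\in\mathbb R^d$.*

**Lemma 2 (Approximate eigenfunctions).** *Under Assumptions 1–3, there is a bounded invertible operator $\mathcal T$ on $\mathbb X$ such that the functions $\varphi_{jq}=\mathcal T(y_qe_j)$ are smooth and the following holds. For all large $q$, with $\omega=\beta_q/L_j$, there is $\widetilde\varphi_{jq}\in\mathbb X$ satisfying*
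$$\|\widetilde\varphi_{jq}-\varphi_{jq}\|\le C\omega^{-1},\qquad\|(\mathcal C-\omega^{-2r})\widetilde\varphi_{jq}\|\le C\omega^{-2r-2}.$$
*The constants, the norms of $\mathcal T^{\pm1}$, and the RKHS norm of each $\varphi_{jq}$ are locally bounded in $w\in\mathcal W$.*

**Lemma 3.** *Let $\Pi$ be an orthogonal projection, and let $g_k(x)$ be the $k$th gap of $e^{x\Pi/2}\mathcal Ce^{x\Pi/2}$. Suppose $g_k\le\delta$ and $\min(g_{k-1},g_{k+1})\ge\gamma$, where $\delta,\gamma\in(0,1]$. There is $\kappa\ge0$ such that, with absolute constants,*
$$\big|g_k(x)-\kappa|x|\big|\le C(\delta+x^2/\gamma)\qquad\text{for }|x|\le c\gamma.$$

### A.1 Proof of Proposition 1

Put $\omega_k=\lambda_k^{-1/(2r)}$. Sort the numbers $\beta_q/L_j$ as $\varpi_1\le\varpi_2\le\cdots$. Then $\varpi_l=\nu_l+O(1/l)$, $\varpi_l\asymp l$ for large $l$, and each unit interval contains a bounded number of the $\varpi_l$. Relabel $y_qe_j$, $\varphi_{jq}$ and $\widetilde\varphi_{jq}$ accordingly as $o_l$, $\varphi_l$ and $\widetilde\varphi_l$.

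Fix a large $l_0$ and reset $\widetilde\varphi_l=\varphi_l$ for $l\le l_0$. The operator $\widetilde{\mathcal T}:o_l\mapsto\widetilde\varphi_l$ differs from $\mathcal T$ by at most $Cl_0^{-1/2}$ in Hilbert–Schmidt norm. It is therefore invertible, with $\|\widetilde{\mathcal T}^{-1}\|\le2\|\mathcal T^{-1}\|$.

Fix a large $B$, and call $x>\varpi_{l_0}$ *admissible* if $|x-\varpi_l|\ge B/x$ for all $l$. Let $\mathcal P$ be the spectral projection of $\mathcal C$ for $(x^{-2r},\infty)$. Then
$$\#\{k:\omega_k<x\}=\mathrm{tr}(\widetilde{\mathcal T}^{-1}\mathcal P\widetilde{\mathcal T})=\sum_l\langle\widetilde{\mathcal T}^{-1}\mathcal P\widetilde\varphi_l,o_l\rangle,$$
and so
$$\big|\#\{k:\omega_k<x\}-\#\{l:\varpi_l<x\}\big|\le C\sum_{\varpi_l<x}\|(I-\mathcal P)\widetilde\varphi_l\|+C\sum_{\varpi_l>x}\|\mathcal P\widetilde\varphi_l\|.\tag{S.2}$$

A term with $l\le l_0$ is at most $x^{-r}\|\mathcal C^{-1/2}\varphi_l\|$, and this RKHS norm is finite by Assumption 2. By Lemma 2, a term with $l>l_0$ is at most
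$$\frac{C\varpi_l^{-2r-2}}{|\varpi_l^{-2r}-x^{-2r}|}\le\frac{Cx}{\varpi_l^2|x-\varpi_l|}.$$
These bounds sum to at most $C/l_0$ over $\varpi_l\le x/2$, to at most $C/B$ over $|\varpi_l-x|\le1$, and to at most $Cx^{-1}\log x$ over the remaining $l$.

Choose $l_0$ and $B$ large. The right side of (S.2) is then below 1 for all large admissible $x$, so the two counts are equal. Since unit intervals contain boundedly many $\varpi_l$, there are admissible points within $O(1/k)$ of $\varpi_k$ on both sides. Hence $\omega_k=\varpi_k+O(1/k)=\nu_k+O(1/k)$. Uniformity follows from that in Lemma 2. ∎

We record three consequences:
$$\omega_k=\frac{\pi k}{\sum_jL_j}+O(1),\qquad kg_k\asymp\omega_{k+1}-\omega_k,\qquad\omega_{k+1}-\omega_k=\nu_{k+1}-\nu_k+O(1/k).\tag{S.3}$$

### A.2 Proof of Theorem 1

The positive members of the $j$th progression are the numbers $\pi p/(2L_j)$, where $p>0$ is even if $r$ is odd, and odd if $r$ is even. With $\ell_{ij}=L_i/L_j$, members of two progressions differ by
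$$\frac{\pi p}{2L_i}-\frac{\pi p'}{2L_j}=\frac{\pi}{2L_i}(p-\ell_{ij}p').\tag{S.4}$$

In case (a), write $\ell_{ij}=a/b$ with $a,b$ of opposite parity. For odd $p,p'$ the integer $bp-ap'$ is odd, so (S.4) is bounded away from zero. So are the differences within one progression, and (S.3) proves (a).

In case (b), suppose first that the ratios are all rational. Then either $r$ is odd, or some $\ell_{ij}$ is a ratio of odd integers. In both cases (S.4) vanishes infinitely often, and (S.3) gives $g_k=O(k^{-2})$ infinitely often.

For an irrational ratio $\ell$ we use the following observation. Suppose $\ell$ lies between fractions $a/b$ and $a'/b'$ with $|a'b-ab'|=1$. Then for either parity there are $p,p'$, both of that parity, with
$$\min(b,b')\le p'\le2\max(b,b'),\qquad|p-\ell p'|\le2\max(|a-\ell b|,|a'-\ell b'|).\tag{S.5}$$
For even parity take $(2a,2b)$. For odd parity, the vectors $(a,b)$, $(a',b')$ and their sum represent the three nonzero classes modulo 2, so one of them works.

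Apply this to consecutive continued fraction convergents of $\ell$, with $b<b'$. Both errors in (S.5) are below $1/b'$, so $|p-\ell p'|\le4/p'$ for arbitrarily large $p'$. For each such pair there is $k\asymp p'$ with $\nu_{k+1}-\nu_k\le C/k$, and (S.3) completes the proof. ∎

### A.3 Proof of Proposition 2

Let $A$ be constant. The $l$th elementary symmetric function of the eigenvalues of $D_wAD_w$ is
$$\sigma_l(w)=\sum_{|S|=l}\det(A_{SS})\exp\Big(\sum_{j\in S}w_j\Big).$$
Along $w_j=-jx$ with $x\to\infty$, the term $S=\{1,\dots,l\}$ dominates. Hence $\partial\log\sigma_l/\partial w_j\to1\{j\le l\}$, a nonsingular matrix. The analytic Jacobian determinant of $w\mapsto\sigma$ is therefore nonzero almost everywhere. Near such points $\sigma$ is a diffeomorphism, so the discriminant of the characteristic polynomial is also nonzero almost everywhere. Where both are nonzero, $w\in\mathcal W$.

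Now let $d=2$ with $A_{12}$ never zero. The eigenvalues are always distinct, so $L_1$ and $L_2$ are analytic in $w$. Adding $x$ to both coordinates multiplies both by $e^{x/(2r)}$. Thus $L_1/L_2$ is a function of $w_1-w_2$, and the Jacobian is singular only at its critical points. These are isolated, because the function is analytic and tends to infinity with $w_1-w_2$. ∎

### A.4 Proof of Theorem 2

Cover $\mathcal W$ by countably many small closed cubes $Q$. Choose them so that, on a slightly larger cube in $\mathcal W$, the map $w\mapsto(L_j)$ is a diffeomorphism and each $\ell_{ij}$ with $i\ne j$ has a partial derivative bounded away from zero. Under Lebesgue measure $|\cdot|$ on $Q$, each vector $(\ell_{ij})_{i\ne j}$, for fixed $j$, has a bounded density with bounded support.

*Step 1: small gaps occur.* Let $s$ be large, $H=\lfloor cs\rfloor$ and $2\le y\le H^{1/2}$. Let $a/b$ and $a'/b'$ be the consecutive fractions with denominators at most $H$ that enclose $\ell=\ell_{12}$. They satisfy $|a'b-ab'|=1$ and $b+b'>H$. Also $|a-\ell b|\le1/b'$ and $|a'-\ell b'|\le1/b$.

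If $b\le H/y$, then $|\ell-a/b|\le2/(bH)$. Summing over $b\le H/y$ and the $O(b)$ possible numerators shows that $\min(b,b')\le H/y$ only on a set of measure $C/y$.

Off that set, (S.5) gives $H/y\le p'\le2H$ and $|p-\ell p'|\le2y/H$. For $c$ small, (S.3) and (S.4) then give an index $k\le s$ with $k\asymp p'$ and $g_k\le Cy^2/s^2$. Therefore
$$|\{w\in Q:G_s>Cy^2s^{-2}\}|\le C/y.\tag{S.6}$$

*Step 2: much smaller gaps are rare.* We show that, for large $K$ and all $\delta>0$,
$$\Big|\Big\{w\in Q:\min_{K\le k<2K}g_k\le\delta\Big\}\Big|\le C(K^2\delta+K^{-1/4}).\tag{S.7}$$
We may assume $\delta\le K^{-2}$. If $g_k\le\delta$, then $\nu_{k+1}-\nu_k\le C/K$. So $\{\nu_k,\nu_{k+1}\}=\{\pi p/(2L_i),\pi p'/(2L_j)\}$ for some $i\ne j$ and $p,p'\asymp K$, with
$$|\ell_{ij}(w)-p/p'|\le CK^{-2}.\tag{S.8}$$
Call $(i,j,p,p')$ the label of this gap. There are $O(K^2)$ labels.

Suppose in addition that $\min(g_{k-1},g_{k+1})\le\gamma:=K^{-5/4}$. Then a member of a third progression $i'$ lies within $CK^{-1/4}$ of the pair. Thus $p'\ell_{ij}$ is within $C/K$ of an integer and $p'\ell_{i'j}$ is within $CK^{-1/4}$ of an integer. For each $p'$ this event has measure at most $CK^{-5/4}$. Summing over $p'$ gives the second term of (S.7).

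It remains to treat the *isolated* gaps, those with $\min(g_{k-1},g_{k+1})>\gamma$. Fix a label, and a line parallel to a coordinate axis along which $\ell_{ij}$ has derivative bounded away from zero. Let $E$ be the set of points of $Q$ on this line having an isolated gap at most $\delta$ with this label. By Fubini's theorem it suffices to show that $E$ has diameter $O(\delta)$.

Take a point of $E$, with index $k$, as the origin of a coordinate $x$ on the line. By (S.8), $E\subset\{|x|\le CK^{-2}\}$. Put $x_0=K^{-3/2}$. For $|x|\le x_0$, each member of each progression changes by a factor $1+O(x_0)$, and $x_0=o(\gamma)$. The labeled pair therefore keeps the positions $k$ and $k+1$, so $g_k(x)\le\delta$ on $E$.

By (S.3), (S.4) and (S.8), $g_k(x_0)\ge cx_0-CK^{-2}$. Apply Lemma 3 with $\Pi$ the projection onto the channel being rescaled. Since $K^{-2}+x_0^2/\gamma=o(x_0)$, it gives $\kappa\ge c/2$. A second application gives
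$$g_k(x)\ge c|x|/4-C\delta\qquad(|x|\le x_0).$$
Hence $|x|\le C\delta$ on $E$, which proves (S.7).

*Step 3: conclusion.* For (a), use (S.6) with $y=s^\epsilon$ and (S.7) with $\delta=K^{-2-\epsilon}$, along powers of two. The Borel–Cantelli lemma, the monotonicity of $G_s$ and the positivity of every $g_k$ on $\mathcal W_0$ give the claim.

For (b), sum (S.7) with $\delta=\epsilon s^{-2}$ over powers of two between $K_0$ and $s$. The total is at most $C(\epsilon+K_0^{-1/4})$. The set of $w\in Q\cap\mathcal W_0$ with $\min_{k<K_0}g_k\le\epsilon s^{-2}$ has measure tending to zero. Letting $s\to\infty$ and then $K_0\to\infty$ gives
$$\limsup_s|\{w\in Q\cap\mathcal W_0:s^2G_s\le\epsilon\}|\le C\epsilon.$$
With (S.6), this shows that $s^2G_s$ and its reciprocal are tight on each $Q\cap\mathcal W_0$. Finitely many cubes carry all but an arbitrarily small part of the law of $w$, and this law is absolutely continuous. This proves (b). ∎

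### A.5 Proofs of Lemmas

**Proof of Lemma 1.** By Assumption 2, the RKHS inner product with $f$ is a continuous functional on $H^r$. It therefore has the form $\phi\mapsto\int v^\top\phi^{(r)}+\sum_{l<r}\gamma_l^\top\phi^{(l)}(0)$ with $v\in\mathbb X$. Applying it to the columns of $\mathcal C(\cdot,t)$ gives
$$f(t)=\int_0^1\partial_2^r\mathcal C(t,t')v(t')dt'+\sum_{l<r}F_{l0}(t)\gamma_l.\tag{S.9}$$
Differentiating $r$ times shows that $A(t)v(t)+\int\partial_1^r\partial_2^r\mathcal C(t,t')v(t')dt'$ agrees almost everywhere with a smooth function. An integral operator whose kernel is smooth on both triangles maps $L^2$ into $C^0$ and $C^l$ into $C^{l+1}$. Hence $v$ is smooth. Now integrate by parts $r$ times in (S.9). No diagonal terms arise, because $r-1\le2r-2$. ∎

**Proof of Lemma 2.**

*Step 1: integration by parts.* Put $N=2r+2$ and $J_l(t)=\partial_2^l\mathcal C(t,t-)-\partial_2^l\mathcal C(t,t+)$. Then $J_l=0$ for $l\le2r-2$. All derivatives of order $2r-2$ have zero jump, and differentiating these identities along the diagonal gives $J_{2r-1}=(-1)^{r-1}A$.

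For smooth $U:[0,1]\to\mathbb C^d$, integrate by parts $N$ times on each side of the diagonal. This gives
$$(\mathcal C-\omega^{-2r})U^{(N)}=\mathcal DU+\sum_{l<N}\sum_{b=0,1}F_{lb}B_{lb}U+O(\|U\|),\tag{S.10}$$
where
$$\mathcal DU=(-1)^rAU''+J_{2r}U'-\omega^{-2r}U^{(N)},\qquad B_{lb}U=(-1)^{l+b+1}U^{(N-1-l)}(b).$$

*Step 2: oscillating solutions.* Let $\tau_j(t)=\int_0^ta_j^{1/(2r)}$. The equation $\rho^{2r}=(-1)^r$ has the roots $\pm\mathrm i$ and $r-1$ roots on each side of the imaginary axis. For a root with $(-1)^b\mathrm{Re}\,\rho\le0$, put $z=\rho\omega$ and
$$W[v;j,\rho,b]=z^{-N}v\,\mathcal E,\qquad\mathcal E(t)=\exp[z\{\tau_j(t)-\tau_j(b)\}],$$
so that $|\mathcal E|\le1$. Suppose $v$ has derivatives bounded uniformly in $\omega$. Leibniz's rule and $\omega^{-2r}=(-1)^rz^{-2r}$ give
$$W^{(N-l)}=z^{-l}\{(\tau_j')^{N-l}v+O(\omega^{-1})\}\mathcal E\qquad(0\le l\le N),\tag{S.11}$$
$$(-1)^r\mathcal DW=z^{-N}\{z^2(\tau_j')^2(A-a_j)v+z\mathcal L_jv+O(1)\}\mathcal E.\tag{S.12}$$
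Here $\mathcal L_jv=\tau_j'(2A-Na_j)v'+M_jv$, for a smooth real matrix function $M_j$ that does not depend on $z$.

By Assumption 3, the $a_j$ and their eigenprojections $P_j$ are smooth, and each eigenspace has a smooth orthonormal frame. For $v$ in the range of $P_j$, the equation
$$P_j\mathcal L_jv=-2ra_j\tau_j'P_jv'+P_jM_jv=0$$
is a nonsingular linear first-order system for the coordinates of $v$ in that frame. Take a fundamental system of solutions in each eigenspace. This gives smooth real $v_1,\dots,v_d$, linearly independent at every $t$, with $Av_j=a_jv_j$ and $P_j\mathcal L_jv_j=0$.

We can then solve $(\tau_j')^2(A-a_j)v_j^*=-\mathcal L_jv_j$ for a smooth $v_j^*$. By (S.12), $\mathcal DW=O(\omega^{-N})$ when $v=v_j+z^{-1}v_j^*$. Define
$$\mathcal T\Big(\sum_jf_je_j\Big)=\sum_j(\tau_j')^Nv_j\,f_j(\tau_j/L_j).$$
This operator is bounded and invertible.

*Step 3: the leading term.* Let $b_\rho=1\{\mathrm{Re}\,\rho>0\}$. For large $q$, write $y_q(x)=\sum_\rho c_\rho\exp\{\rho\beta_q(x-b_\rho)\}$.

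The coefficients $c_\rho$ are bounded in $q$. Indeed, at each endpoint the conditions (S.1) form a Vandermonde system, up to exponentially small terms. This bounds the coefficients with $\mathrm{Re}\,\rho\ne0$ by $C(|c_{\mathrm i}|+|c_{-\mathrm i}|)$. It follows that $1=\int y_q^2=(|c_{\mathrm i}|^2+|c_{-\mathrm i}|^2)\{1+o(1)\}$.

With $\omega=\beta_q/L_j$, set
$$U_0=\sum_\rho c_\rho W[v_j+(\rho\omega)^{-1}v_j^*;j,\rho,b_\rho].$$
Both $U_0$ and $\mathcal DU_0$ are $O(\omega^{-N})$. By (S.11), $U_0^{(N)}=\varphi_{jq}+O(\omega^{-1})$ and $B_{lb}U_0=O(\omega^{-l-1})$. Since $\rho^{-l-1}=(-1)^r\rho^{2r-1-l}$, for $l<r$ the leading term of $B_{lb}U_0$ is a multiple of $y_q^{(2r-1-l)}(b)=0$. Hence
$$B_{lb}U_0=O(\omega^{-l-2})\qquad(l<r).\tag{S.13}$$

*Step 4: removing the boundary terms.* Let $\chi_b$ be smooth, equal to 1 near $b$ and to 0 near $1-b$. Let $R_b$ consist of $\mathrm i$ and the $r-1$ roots with $(-1)^b\mathrm{Re}\,\rho<0$. For $\epsilon\in\mathbb C^{2rd}$, set
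$$U_1=\sum_{b=0,1}\sum_{i=1}^d\sum_{\rho\in R_b}\epsilon_{bi\rho}W[\chi_bv_i;i,\rho,b].$$
By (S.11) and (S.12), $U_1^{(N-l)}=O(|\epsilon|\omega^{-l})$ and $\mathcal DU_1=O(|\epsilon|\omega^{1-N})$. Moreover,
$$\omega^{l+1}B_{lb}U_1=(-1)^{l+b+1}\sum_i\tau_i'(b)^{N-1-l}v_i(b)\sum_{\rho\in R_b}\epsilon_{bi\rho}\rho^{-l-1}+O(|\epsilon|/\omega).$$
For $l<r$ and $b=0,1$, the leading terms define a linear map $\Lambda$ of $\epsilon$. It is invertible, because the $v_i(b)$ are independent and $(\rho^{-l-1})_{l<r,\rho\in R_b}$ is a nonsingular Vandermonde matrix.

For $r\le l<N$, Lemma 1 applied to each column gives
$$F_{lb}=\mathcal CH_{lb}+\sum_{l'<r}\sum_{b'}F_{l'b'}\Gamma^{lb}_{l'b'},$$
with smooth $H_{lb}$ and constant matrices $\Gamma^{lb}_{l'b'}$. Put $U=U_0+U_1$ and require
$$B_{l'b'}U+\sum_{l\ge r}\sum_b\Gamma^{lb}_{l'b'}B_{lb}U=0\qquad(l'<r,\ b'=0,1).$$
Multiply each equation by $\omega^{l'+1}$. By (S.13) the system becomes $\{\Lambda+O(\omega^{-1})\}\epsilon=O(\omega^{-1})$, so it has a solution $\epsilon=O(\omega^{-1})$.

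With this choice, the boundary sum in (S.10) equals $\mathcal Ch$, where $h=\sum_{l\ge r}\sum_bH_{lb}B_{lb}U=O(\omega^{-r-1})$. Therefore
$$(\mathcal C-\omega^{-2r})(U^{(N)}-h)=O(\omega^{-N})+\omega^{-2r}h=O(\omega^{-2r-2}).$$
The function $\widetilde\varphi_{jq}=\mathrm{Re}(U^{(N)}-h)$ has the required properties.

Finally, on a small cube in $\mathcal W$ the functions $a_j$, $v_j$ and $v_j^*$ can be chosen smooth in $(t,w)$. The matrices $H$ and $\Gamma$ for $\mathcal C_w$ are $D_w^{-1}HD_w$ and $D_w^{-1}\Gamma D_w$, and the RKHS norms are uniformly equivalent. All bounds are therefore locally uniform. ∎

**Proof of Lemma 3.** Rescale so that $\lambda_k=1$. The perturbed operator has the same eigenvalues as $\mathcal C+\epsilon V$, where $\epsilon=e^x-1$ and $V=\mathcal C^{1/2}\Pi\mathcal C^{1/2}$. Let $\mathcal P$ project onto the span of $\psi_k$ and $\psi_{k+1}$, and let $\mathcal Q=I-\mathcal P$. For any $f$,
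$$2|\epsilon\langle\mathcal Pf,V\mathcal Qf\rangle|\le(4\epsilon^2/\gamma)\|\mathcal Pf\|^2+(\gamma/4)\langle\mathcal Qf,\mathcal C\mathcal Qf\rangle.$$
For $|\epsilon|\le\gamma/4$, the operator $\mathcal C+\epsilon V$ thus lies between the block diagonal operators
$$\{\mathcal P(\mathcal C+\epsilon V)\mathcal P\pm(4\epsilon^2/\gamma)\mathcal P\}+(1\pm\gamma/2)\mathcal Q\mathcal C\mathcal Q.$$
We have $(1-\gamma/2)\lambda_{k-1}\ge e^{\gamma/4}\lambda_k$ and $(1+\gamma/2)\lambda_{k+2}\le e^{-\gamma/2}\lambda_{k+1}$. So for $|x|\le c\gamma$, eigenvalues $k$ and $k+1$ of both operators come from the first block.

That block equals $\mathcal P+x\mathcal P\Pi\mathcal P+O(\delta+x^2/\gamma)$. Apply the min–max principle and take logarithms. The result follows, with $\kappa$ the difference between the two eigenvalues of $\mathcal P\Pi\mathcal P$ on the range of $\mathcal P$. ∎

## B Theory for PLFAM

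**Lemma 4.** *Let $s\ge2$, and let $S=\{k_1,\dots,k_2\}$ have at most $d$ elements, with $k_2\le s+d\le n$. Suppose $\min(g_{k_1-1},g_{k_2})\ge\gamma$, where $0<\gamma\le1$ and $g_0=\infty$. Then, minimizing over orthogonal matrices $O$,*
$$\mathbb E\min\Big\{1,\min_O\|\eta_S-O\widehat\eta_S\|_2^2\Big\}\le C(\gamma^{-1}+s\log s)^2/n.$$

### B.1 Proof of Theorem 3

*Step 1: two hypotheses.* Let $k\le s$ attain $G_s$, and note that $G_s\le g_1$. Put $\vartheta=c_0\min\{1,(n^{1/2}G_s)^{-1}\}$ with $c_0\le0.1$. Obtain $\mathcal C'$ from $\mathcal C$ by rotating the plane of $\psi_k$ and $\psi_{k+1}$ through $\vartheta$, so that $\psi_k'=\cos\vartheta\,\psi_k+\sin\vartheta\,\psi_{k+1}$.

The eigenfunctions are smooth, by iterating $\psi_k=\lambda_k^{-1}\mathcal C\psi_k$, so $\mathcal C'-\mathcal C$ has a smooth kernel. Also
$$e^{-G_s}\mathcal C\le\mathcal C'\le e^{G_s}\mathcal C.\tag{S.14}$$
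Hence $\mathcal C'$ satisfies Assumptions 1–3 with the same $A$.

Let $\mathbb P$ and $\mathbb P'$ be the two laws of the $n$ curves. Their Kullback–Leibler divergence is
$$\frac n2\sin^2\vartheta\,\frac{(\lambda_k-\lambda_{k+1})^2}{\lambda_k\lambda_{k+1}}\le Cn\vartheta^2G_s^2\le Cc_0^2.$$
For small $c_0$, their total variation distance is at most $1/4$.

Under each hypothesis let $m_0=f(\zeta_k)$, with $\zeta_k$ the $k$th score of that hypothesis and $f(\zeta)=\{(\zeta-1/2)^2-1/12\}/2$. Then $\|f\|_{\mathbb F}=1$. Let $\Delta$ and $\Delta'$ be the $L^2$ distances, under the two hypotheses, from $m_0$ to the set of functions $u^\top\theta+\sum_lF_l(\langle X,b_l\rangle)$. Both depend only on the $b_l$.

*Step 2: one set of scores cannot serve both.* Project onto the second Wiener chaos of $X$, the closed span of the centered squares of linear functionals. This projection annihilates $u^\top\theta$, and maps $F(\langle X,b\rangle)$ to a multiple of the centered square of $\langle X,b\rangle$. For $f\{\Phi(\eta_k)\}$ the multiple is positive, because this function is strictly increasing in $\eta_k^2$.

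Put $v_l=\mathcal C^{1/2}b_l$ and $\mathbb V=\mathrm{span}\{v_l\otimes v_l\}$. A quadratic form $\langle X,TX\rangle$ has variance $2\|\mathcal C^{1/2}T\mathcal C^{1/2}\|_{\rm HS}^2$. Hence, with $e=\psi_k$, the operator $e\otimes e$ is within $C\Delta$ of $\mathbb V$.

Repeat the argument under $\mathcal C'$. By (S.14), $\|\mathcal C^{1/2}T\mathcal C^{1/2}\|\le e^{G_s}\|\mathcal C'^{1/2}T\mathcal C'^{1/2}\|$. So $e'\otimes e'$ is within $C\Delta'$ of $\mathbb V$, where
$$e'=\lambda_k^{-1/2}\mathcal C^{1/2}\psi_k'=\cos\vartheta\,\psi_k+\exp(-G_s/2)\sin\vartheta\,\psi_{k+1}.$$

Let $V$ be the operator with columns $v_l$, and let $\Omega$ be the event that $\Gamma=V^*V$ has its eigenvalues in $[1/2,2]$. On $\Omega$, let $\mathcal S$ equal $V\Gamma^{-2}V^*$ on the range of $V$ and the identity on its orthogonal complement. Then $1/2\le\mathcal S\le2$ and $V^*\mathcal SV=I$. It follows that $T\mathcal ST'=T'\mathcal ST$ for all $T,T'\in\mathbb V$.

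If $\max(\Delta,\Delta')\le1$, the operator
$$(e\otimes e)\mathcal S(e'\otimes e')-(e'\otimes e')\mathcal S(e\otimes e)=\langle e,\mathcal Se'\rangle(e\otimes e'-e'\otimes e)$$
therefore has norm at most $C\max(\Delta,\Delta')$. Its norm is also at least $c\vartheta$, because $\langle e,\mathcal Se'\rangle\ge\frac12\cos\vartheta-2\sin\vartheta\ge\frac14$. Thus $\max(\Delta,\Delta')\ge c\vartheta$ on $\Omega$, and
$$\mathbb P(\Delta\ge c\vartheta)+\mathbb P'(\Delta'\ge c\vartheta)\ge\mathbb P(\Omega)-\tfrac14\ge\tfrac12.\tag{S.15}$$
This proves (b).

*Step 3: sample components.* Take $b_l=\widehat\lambda_l^{-1/2}\widehat\psi_l$. The positive sample eigenvalues are almost surely distinct, and rotating the curves rotates the $b_l$, up to sign. The two probabilities in (S.15) are therefore equal, and (a) follows once $\mathbb P(\Omega)\ge3/4$.

For Gaussian data with covariance $\Sigma$, Koltchinskii and Lounici (2017, Theorem 4) give
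$$\mathbb E\|\widehat\Sigma-\Sigma\|\le C\{(\|\Sigma\|\,\mathrm{tr}\,\Sigma/n)^{1/2}+\mathrm{tr}\,\Sigma/n\}.$$
Apply this to $(\mathcal C+\lambda_{s'})^{-1/2}X$, whose covariance has norm at most 1 and trace at most $Cs'$. For $s'\le cn$, with probability at least $3/4$,
$$|\langle h,(\widehat{\mathcal C}-\mathcal C)h\rangle|\le\langle h,(\mathcal C+\lambda_{s'})h\rangle/8\qquad\text{for all }h.$$
On this event $\widehat\lambda_{s'}\ge3\lambda_{s'}/4$. For $h=\sum_l\alpha_lb_l$ with $|\alpha|=1$, we then have $\langle h,\widehat{\mathcal C}h\rangle=1$ and $\lambda_{s'}\|h\|^2\le4/3$. So $|1-\alpha^\top\Gamma\alpha|\le\alpha^\top\Gamma\alpha/8+1/6$, which puts $\alpha^\top\Gamma\alpha$ in $[20/27,4/3]$. ∎

### B.2 Proofs of Theorem 4 and Corollary 1

All functions involved are uniformly bounded, since $\sup|f|\le\sup|f'|\le\sqrt2\|f\|_{\mathbb F}$. We may therefore assume $s\le n^{1/2}$.

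For least squares over a finite, uniformly bounded class $\mathcal F$ with Gaussian errors, Lemma 4 of Schmidt-Hieber (2020) gives
$$\mathbb E\|\widehat m-m_0\|_2^2\le C\Big\{\min_{m\in\mathcal F}\|m-m_0\|_2^2+\frac{1+\log|\mathcal F|}{n}\Big\}.$$
We apply this conditionally on the first $n$ curves.

The unit ball of $\|\cdot\|_{\mathbb F}$ has supremum-norm entropy at most $C\delta^{-1/2}$ (van de Geer, 2000, Theorem 2.4). Write each $f_k$ as its norm times an element of this ball. Approximate these elements and $\theta$ to within $c\delta$, the vector of norms to within $c\delta$ in $\ell_1$, and the entries of $O$ to within $c\delta/n$. There are at most $2^{s+d}$ block patterns, each with at most $d(s+d)$ entries. So class (3) has entropy at most $Cs\{\delta^{-1/2}+\log(n/\delta)\}$.

With $\delta=(s/n)^{2/5}$, the risk is thus at most $C(s/n)^{4/5}$ plus a constant times the expected squared distance from $m_0$ to class (3). By the Cauchy–Schwarz inequality, for any permitted $O$ this squared distance is at most
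$$2\sum_{k\le s}\|f_{0k}\|_{\mathbb F}\,\|\Phi(\eta_k)-\Phi\{(O\bar\eta)_k\}\|_2^2.$$
If $k$ lies in a block $S$, the last factor is at most $C\min\{1,\|\eta_S-O_{SS}\widehat\eta_S\|_2^2\}+Cn^{-2}$. Here we use that $\Phi$ is bounded and Lipschitz, and handle the truncation by Chebyshev's inequality.

For $\widehat m_{\rm plug}$, diagonal sign matrices are also permitted, because $f(\zeta)\mapsto f(1-\zeta)$ preserves the norm. Apply Lemma 4 with $S=\{k\}$ and $\gamma=\min(1,G_s)$.

For $\widehat m_{\rm rot}$, note that any $d+1$ consecutive $\nu_k$ include two from the same progression. By (S.3) and the distinctness of the eigenvalues, $\max(g_k,\dots,g_{k+d-1})\ge c/k$ for every $k$. Cutting successively at such gaps covers $\{1,\dots,s\}$ by blocks of size at most $d$ whose bordering gaps are at least $c/s$. Apply Lemma 4 with $\gamma=c/s$. This proves Theorem 4.

For Corollary 1, insert $G_s\asymp_ps^{-2}$ into Theorems 3 and 4. Their constants are positive and finite for each $w$, and $(s/n)^{4/5}\le s^4/n$ when $s\ge n^{1/16}$. ∎

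### B.3 Proof of Lemma 4

Put $\lambda=\lambda_{k_2}$, so that $\lambda_{k_1}\le C\lambda$. Define
$$\delta_l=\mathrm{dist}(\lambda_l,[\lambda_{k_2},\lambda_{k_1}])+\gamma\lambda,\qquad\mathcal M=\sum_l\delta_l\psi_l\otimes\psi_l,\qquad\Xi=\|\mathcal M^{-1/2}(\widehat{\mathcal C}-\mathcal C)\mathcal M^{-1/2}\|_{\rm HS}.$$
Then $\delta_l\ge c\gamma\lambda_l$ for all $l$. For $l\notin S$ the distance above is at least $\gamma\lambda/2$, and hence at least $\delta_l/3$.

Computing second moments entry by entry gives $\mathbb E\Xi^2\le2n^{-1}(\sum_l\lambda_l/\delta_l)^2$. The indices within a fixed distance of $S$ contribute at most $C/\gamma$ to the sum. For the others, with $k$ the nearer end of $S$, (S.3) gives
$$\frac{\lambda_l}{\delta_l}\le\frac1{|1-(\omega_l/\omega_k)^{2r}|}\le\frac{Ck^2}{|l^2-k^2|}.$$
Hence $\mathbb E\Xi^2\le C(\gamma^{-1}+s\log s)^2/n$. It suffices to show that $\min_O\|\eta_S-O\widehat\eta_S\|_2\le C\Xi$ whenever $\Xi$ is below a small constant, which we take to be at most $1/12$.

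We have $\mathcal C-\Xi\mathcal M\le\widehat{\mathcal C}\le\mathcal C+\Xi\mathcal M$, and both sequences $\lambda_l\pm\Xi\delta_l$ are decreasing. The min–max principle gives $|\widehat\lambda_k-\lambda_k|\le\Xi\gamma\lambda$ for $k\in S$. Consequently $|\widehat\lambda_k-\lambda_l|\ge\delta_l/4$ for $k\in S$ and $l\notin S$.

Let $\mathcal Q$ project onto the span of $\{\psi_l:l\notin S\}$. From $(\widehat\lambda_k-\mathcal C)\mathcal Q\widehat\psi_k=\mathcal Q(\widehat{\mathcal C}-\mathcal C)\widehat\psi_k$ we obtain
$$\|\mathcal M^{1/2}\mathcal Q\widehat\psi_k\|\le4\Xi\|\mathcal M^{1/2}\widehat\psi_k\|\le4\Xi\{\|\mathcal M^{1/2}\mathcal Q\widehat\psi_k\|+(\gamma\lambda)^{1/2}\}.$$
So $\|\mathcal M^{1/2}\mathcal Q\widehat\psi_k\|\le6\Xi(\gamma\lambda)^{1/2}$. It follows that $\|\mathcal M^{1/2}\widehat\psi_k\|\le C\lambda^{1/2}$ and $\|\mathcal C^{1/2}\mathcal Q\widehat\psi_k\|\le C\Xi\lambda^{1/2}$.

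The second bound shows that $\|\widehat\eta_S-T\eta_S\|_2\le C\Xi$ for some square matrix $T$. The first shows that the covariance matrix of $\widehat\eta_S$ for a new curve has entries
$$1\{k=k'\}-(\widehat\lambda_k\widehat\lambda_{k'})^{-1/2}\langle\widehat\psi_k,(\widehat{\mathcal C}-\mathcal C)\widehat\psi_{k'}\rangle=1\{k=k'\}+O(\Xi).$$
Thus $TT^\top=I+O(\Xi)$. By the polar decomposition, $T$ is within $C\Xi$ of an orthogonal matrix, whose transpose is the required $O$. ∎
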